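# IMPLIED UTILITY IN NONCONVEX DYNAMIC OPTIMIZATION WITH DISCOUNTED DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic control problems with a discounted second order dominance constraint on a compact interval of thresholds. The dynamics, rewards and control sets may be nonconvex, and policies are not randomized. Under the uniform dominance condition, we show that the implied utility theorem of Dentcheva and Ruszczyński remains exact if the information available at the first decision is atomless. If it has atoms of probabilities $p_1\ge p_2\ge\cdots$, the theorem holds with an error of order $\sum_n p_n n^{-1/2-3/(2k+2)}$. This requires a smooth $k$-parameter family of discount sequences, uniformly bounded expected absolute rewards on the atoms, and a sum that is small relative to the dominance margin. The order is optimal for $k\le1$, and for $N$ equally likely atoms it is optimal for all $k\ne2$. For $k=2$ a factor $\sqrt{\ln N}$ remains. Under additional regularity we also treat a deterministic first decision followed by atomless information.

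**Key words:** stochastic control, stochastic orders, utility, nonconvex duality, discrepancy

**2020 Mathematics Subject Classification:** Primary, 90C15, 90C26, 93E20; Secondary, 60E15, 90C34, 11K38

**1. Introduction.** Dentcheva and Ruszczyński [3,4] analysed the control problem

$$\max\ J(z)=\sum_{t=1}^{T+1}\mathbb E\,G_t(z)\tag{1}$$

$$\text{s.t.}\quad F_2(\langle\rho,G(z)\rangle;\eta)\le F_2(\langle\rho,Y\rangle;\eta)\quad\text{for all }(\eta,\rho)\in I=[a,b]\times\mathcal D,\tag{2}$$

$$z\in Z_0.\tag{3}$$

Here $z$ is a policy, $G(z)$ is its random reward sequence, $Y$ is an integrable benchmark sequence, and $F_2(X;\eta)=\mathbb E(\eta-X)_+$. The set $\mathcal D\subset\{\rho\in\mathbb R^{T+1}:1\ge\rho_1\ge\dots\ge\rho_{T+1}\ge0\}$ is nonempty and compact.

Their main result ([3], Theorem 1) concerns linear systems with concave rewards and convex control sets. Under a Slater-type condition, it replaces (2) by a concave *implied utility* of the reward sequence, added to the objective. An optimal policy maximizes the new objective and has the same expected utility as the benchmark.

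We remove the assumptions of linearity, concavity and convexity, while keeping the interval $[a,b]$ and the Slater-type condition. Theorem 1 contains the result of [3]. It gives the same conclusion for nonconvex systems with atomless information at the first decision, and it bounds the error caused by atoms. Theorem 3 gives lower bounds. For $N$ equally likely atoms, $N$ large, bounded rewards, a fixed dominance margin and a smooth $k$-parameter family of discounts, the worst-case error has the following order.

| Parameters | Upper bound | Lower bound |
|---|---|---|
| $k=0,1$ | $1/N$ | $1/N$ |
| $k=2$ | $(\ln N)/N$ | $\sqrt{\ln N}/N$ |
| $k\ge3$ | $N^{-1/2-3/(2k+2)}$ | $N^{-1/2-3/(2k+2)}$ |

Thus a one-parameter family, such as geometric discounting with an uncertain rate, costs the same order as a single scalar constraint. With two parameters this can fail. Theorem 2 deals with a deterministic first decision followed by nonconvex ones.

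Nonconvex problems with dominance constraints have been treated by local conditions under smoothness assumptions [5], and by occupation measures, which allow randomized policies [9]. Atomlessness is known to replace randomization for finitely many expected criteria [7], and to close the duality gap for finitely many convex risk constraints [10]. The exact case of Theorem 1 is an instance of this Lyapunov-type effect. In the presence of atoms, the usual tool is the Shapley–Folkman theorem [1,11,17]. The resulting bounds grow with the number of constraints, whereas (2) consists of a continuum of them. We know of no earlier sharp estimate of the duality gap for (1)–(3).

Our tools come from discrepancy theory, whose relation to the Shapley–Folkman theorem is surveyed in [8]. The exponent $\frac12+\frac3{2m}$ is known from the approximation of zonoids by zonotopes [2,14,16]. Lemma 1 adapts the partial colouring argument of Matoušek [14] and Siegel [16], using Dudley's device [6] of controlling points and normals together. Lemma 3 uses the halving method of [12]. The lower bound is an $\mathcal L_2$ argument in the manner of [2,15].

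Let $\mathcal F_1\subset\dots\subset\mathcal F_{T+1}$ be a filtration on $(\Omega,\mathcal F,P)$, where $\mathcal F_1$ need not be trivial. The initial state $s_1$ is given, and

$$s_{t+1}=f_t(s_t,v_t,\omega),\qquad v_t\in V_t(s_t,\omega),\qquad t=1,\dots,T.$$

The rewards are $G_t(z)=g_t(s_t,v_t,\omega)$ for $t\le T$ and $G_{T+1}(z)=g_{T+1}(s_{T+1},\omega)$. The set $Z_0$ consists of all adapted pairs $z=(s,v)$ with components in $\mathcal L_p$ that satisfy these relations a.s. and have adapted integrable rewards. Nothing else is required of $f_t$, $g_t$ or $V_t$.

We fix a period $\tau\le T$ such that all policies have the same controls before $\tau$. The value $\tau=1$ is always allowed. If $z^1,\dots,z^n\in Z_0$ and $B_1,\dots,B_n\in\mathcal F_\tau$ partition $\Omega$, then

$$z=\sum_i\mathbb 1_{B_i}z^i\in Z_0,\qquad G(z)=\sum_i\mathbb 1_{B_i}G(z^i).\tag{4}$$

Indeed, the policies coincide before $\tau$, and the sets $B_i$ are observable from $\tau$ on.

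We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. For a compact set $Q$, the space $\mathbb R\times\mathcal C(Q)$ carries the pointwise order and the norm $\|(y_0,y_1)\|=\max(|y_0|,\max|y_1|)$. A number added to an element of this space is added to both components. The cone of finite nonnegative Borel measures on $I$ is $\mathcal M_+(I)$.

**2. Balancing differences of convex functions.** Let $m\ge1$, $Q=[0,1]^m$ and

$$\beta=\frac12+\frac3{2m}.$$

In this section $C$ denotes constants depending only on $m$. Let $\mathcal H$ be the set of pairs $(\alpha,h)\in\mathbb R\times\mathcal C(Q)$ of norm at most 1 such that $h=h^+-h^-$, where $h^+$ and $h^-$ are convex and 1-Lipschitz. The set $\mathcal H$ is convex and symmetric.

We use the theorem of Lovett and Meka ([13], Theorem 4). *Let $x^0\in[-1,1]^n$, let $e_j\in\mathbb R^n$, and let $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le n/16$. Then there is $x\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\langle x-x^0,e_j\rangle|\le c_j|e_j|$ for all $j$.* In [13] there are finitely many vectors, and the coordinates are within an arbitrarily small distance of $\pm1$. The form above, with countably many vectors, follows by compactness of the cube.

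**Lemma 1.** For $y^1,\dots,y^n\in\mathcal H$ and $x^0\in[-1,1]^n$ there is $x\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that

$$\Big\|\sum_i(x_i-x_i^0)y^i\Big\|\le Cn^{1-\beta}.$$

**Proof.** Put $n_0=48(m+1)6^m$. If $n<n_0$, any vector of signs will do, so let $n\ge n_0$. Write $y^i=(\alpha_i,h_i)$, $h_i=h_i^+-h_i^-$ and $h=(h_1,\dots,h_n)$.

Each $h_i^\pm$ extends to a convex 1-Lipschitz function on $\mathbb R^m$. We can therefore select subgradients $\xi_i^\pm(\theta)$ of norm at most 1 at every $\theta\in Q$. Define

$$\xi_i=\xi_i^++\xi_i^-,\qquad \Psi(\theta)=\theta+\frac1n\sum_i\xi_i(\theta)\in[-2,3]^m.$$

For $\theta,\theta'\in Q$ put $t=|\Psi(\theta)-\Psi(\theta')|$ and $b_i=\langle\xi_i(\theta)-\xi_i(\theta'),\theta-\theta'\rangle\ge0$. Expanding the square gives $t^2\ge|\theta-\theta'|^2+\frac2n\sum_ib_i$. Hence $b_i\le4t$ and $\sum_ib_i\le nt^2/2$. The subgradient inequalities at $\theta$ and $\theta'$ yield

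$$\big|h_i(\theta)-h_i(\theta')-\langle\xi_i^+(\theta')-\xi_i^-(\theta'),\theta-\theta'\rangle\big|\le b_i,\qquad\sum_ib_i^2\le2nt^3.\tag{5}$$

The *cells of level $j\ge0$* are the nonempty preimages under $\Psi$ of half-open dyadic cubes of side $2^{-j}$. They form nested partitions of $Q$, with at most $6^m2^{jm}$ cells at level $j$. Choose a point $\theta'$ in each cell $S$. Let $\ell_S:\mathbb R^m\to\mathbb R^n$ be the affine map whose components are the linearizations at $\theta'$ used in (5). For a cell of level $j$,

$$|h(\theta)-\ell_S(\theta)|\le C\sqrt n\,2^{-3j/2},\qquad\theta\in S.\tag{6}$$

Let $j_0$ be the largest integer with $n_02^{j_0m}\le n$. For a cell $S$ of level $j_0$, let $W_S$ be the linear span of the range of $\ell_S$. For a cell $S$ of level $j>j_0$ with parent $S'$, let $W_S$ be the span of the range of $\ell_S-\ell_{S'}$. In both cases $\dim W_S\le m+1$.

Take an orthonormal basis of every $W_S$. To the basis vectors of level $j$ assign the threshold $c_j=4\sqrt{(m+1)(j-j_0)}$. Add the vector $(\alpha_1,\dots,\alpha_n)$ with threshold 0. The sum in the Lovett–Meka condition is at most

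$$1+(m+1)6^m2^{j_0m}\sum_{l\ge0}\big(2^me^{-(m+1)}\big)^l\le3(m+1)6^m2^{j_0m}\le\frac n{16}.$$

The resulting $x$ satisfies $\sum_i(x_i-x_i^0)\alpha_i=0$. Moreover, $|\langle x-x^0,e\rangle|\le\sqrt{m+1}\,c_j|e|$ whenever $e\in W_S$ and $S$ has level $j$.

Fix $\theta\in Q$, and let $S_j$ be its cell of level $j$. By (6),

$$h(\theta)=\ell_{S_{j_0}}(\theta)+\sum_{j>j_0}\big(\ell_{S_j}-\ell_{S_{j-1}}\big)(\theta).$$

The first term is orthogonal to $x-x^0$. The $j$th term of the sum lies in $W_{S_j}$ and has norm at most $C\sqrt n\,2^{-3j/2}$. Therefore

$$|\langle x-x^0,h(\theta)\rangle|\le C\sqrt n\sum_{j>j_0}\sqrt{j-j_0}\;2^{-3j/2}\le C\sqrt n\,2^{-3j_0/2}\le Cn^{1-\beta}.\qquad\square$$

**Lemma 2.** If $w_1\ge\dots\ge w_N\ge0$ and $y^n\in w_n\mathcal H$, then there are signs $\sigma_n$ such that

$$\Big\|\sum_n\sigma_ny^n\Big\|\le C\sum_nw_nn^{-\beta}.$$

**Proof.** Start from $x=0\in[-1,1]^N$. Suppose that $q\ge1$ coordinates of $x$ differ from $\pm1$. Among them take the $i=\lceil q/2\rceil$ coordinates with the largest indices. These indices are at least $i$, so the corresponding $y^n$ lie in $w_i\mathcal H$. Applying Lemma 1 to these coordinates changes $\sum_nx_ny^n$ by at most

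$$Cw_ii^{1-\beta}\le2C\sum_{i/2<n\le i}w_nn^{-\beta},$$

and reduces $q$ to at most $3q/4$. We repeat this until $q=0$. A given index $n$ occurs in the last sum only if $n\le q<4n$, and hence in at most five steps. Adding the estimates completes the proof. $\square$

The next lemma takes the place of the Shapley–Folkman theorem.

**Lemma 3.** Let $w_1\ge\dots\ge w_N\ge0$, and let $E_n\subset w_n\mathcal H$ be nonempty. For every $y\in\sum_n\operatorname{conv}E_n$ and $\delta>0$ there are $y^n\in E_n$ such that

$$\Big\|y-\sum_ny^n\Big\|\le C\sum_nw_nn^{-\beta}+\delta.$$

**Proof.** Approximate the convex weights by dyadic fractions. At the cost of $\delta$, we may then assume that

$$y=\sum_n\frac1{2q}\sum_{i=1}^{2q}y^{n,i},\qquad y^{n,i}\in E_n,$$

where $q$ is a power of 2. Put $d^{n,i}=(y^{n,2i-1}-y^{n,2i})/2\in w_n\mathcal H$. Keeping one member of each pair and doubling its weight changes $y$ by $q^{-1}\sum_{n,i}\sigma_{n,i}d^{n,i}$, where the signs are ours to choose. Lemma 2, with each $w_n$ repeated $q$ times, makes the norm of this change at most

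$$\frac Cq\sum_nw_n\sum_{i=(n-1)q+1}^{nq}i^{-\beta}\le\frac{4C}{\sqrt q}\sum_nw_nn^{-\beta}.$$

Here we used $\frac12<\beta\le2$. For $n=1$ the inner sum is at most $2\sqrt q$, and for $n\ge2$ it is at most $q(nq/2)^{-\beta}$.

Repeat the operation with $q/2,q/4,\dots,1$ in place of $q$. One element of each $E_n$ remains, and the errors form a geometric series. $\square$

**3. Mixtures of random reward sequences.** For an integrable sequence $X$ define $y(X)\in\mathbb R\times\mathcal C(I)$ by

$$y(X)=\Big(\sum_t\mathbb EX_t,\ \Gamma(X)\Big),\qquad[\Gamma(X)](\eta,\rho)=F_2(\langle\rho,Y\rangle;\eta)-F_2(\langle\rho,X\rangle;\eta).$$

The map $y$ is concave and nondecreasing, and $\|y(X)-y(X')\|\le\mathbb E\|X-X'\|_1$. We abbreviate $y(G(z))$ and $\Gamma(G(z))$ to $y(z)$ and $\Gamma(z)$. Constraint (2) then reads $\Gamma(z)\ge0$.

**Definition 1.** An event $\Omega_c\in\mathcal F_\tau$ is *convex* if for all $z',z''\in Z_0$ and $\alpha\in[0,1]$ there is $z\in Z_0$ with $G(z)\ge\alpha G(z')+(1-\alpha)G(z'')$ a.s. on $\Omega_c$.

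The empty set is always convex. In the model of [3] the whole space $\Omega$ is convex.

Fix a convex event $\Omega_c$. Let $A_1,A_2,\dots$ be the atoms of $\mathcal F_\tau$ outside $\Omega_c$, with probabilities $p_1\ge p_2\ge\cdots$. We put $p_n=0$ if there are fewer than $n$ atoms. We make two assumptions.

**(A1)** $\mathcal D\subset r([0,1]^k)$, where $k\ge0$ and the components of $r$ are of class $\mathcal C^2$. These components and their partial derivatives of orders one and two are bounded in absolute value by $\kappa$.

**(A2)** $\mathbb E\big[\|G(z)\|_1\,\big|\,A_n\big]\le M$ for all $z\in Z_0$ and all atoms $A_n$.

Every $\mathcal D$ satisfies (A1) with $k=T+1$. Assumption (A2) is void if there are no atoms outside $\Omega_c$. From now on $m=k+1$.

**Proposition 1.** There is a constant $C_0$, depending only on $k,\kappa,a,b$, with the following property. Assume (A1) and (A2), and put

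$$\varepsilon=C_0(1+M)\sum_{n\ge1}p_n\,n^{-\frac12-\frac3{2(k+1)}}.\tag{7}$$

Then for every $y\in\operatorname{conv}y(Z_0)$ and $\delta>0$ there is $z\in Z_0$ with $y(z)\ge y-\varepsilon-\delta$.

**Proof.** For $B\in\mathcal F_\tau$ define

$$y_B(z)=\Big(\mathbb E\Big[\mathbb 1_B\sum_tG_t(z)\Big],\ (\eta,\rho)\mapsto-\mathbb E\big[\mathbb 1_B(\eta-\langle\rho,G(z)\rangle)_+\big]\Big).$$

This expression is additive in $B$, and $y(z)-y_\Omega(z)$ does not depend on $z$. Substitute $\eta=a+(b-a)\theta_0$ and $\rho=r(\vartheta)$, where $\theta=(\theta_0,\vartheta)\in Q$. Then $y_B(z)$ becomes an element of $\mathbb R\times\mathcal C(Q)$, and uniform estimates on $Q$ imply the same estimates on $I$.

For fixed $x\in\mathbb R^{T+1}$, the Hessian of $\psi(\theta)=\eta-\langle r(\vartheta),x\rangle$ has norm at most $k\kappa\|x\|_1$. Let $\chi(\theta)=\frac12k\kappa\|x\|_1|\theta|^2$. Both $\chi$ and $\psi_++\chi=\max(\psi+\chi,\chi)$ are convex. Their values and Lipschitz constants on $Q$ are at most $C_1(1+\|x\|_1)$, where $C_1=C_1(k,\kappa,a,b)\ge1$. Integration gives

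$$y_B(z)\in C_1\,\mathbb E\big[\mathbb 1_B(1+\|G(z)\|_1)\big]\,\mathcal H.\tag{8}$$

Write $y=\sum_l\alpha_ly(z^l)$ as a finite convex combination. Put $\bar y_B=\sum_l\alpha_ly_B(z^l)$, and define a finite measure on $\mathcal F_\tau$ by

$$\nu(B)=\mathbb E\big[\mathbb 1_B\big(1+\max_l\|G(z^l)\|_1\big)\big].$$

We choose a policy separately on four parts of $\Omega$.

(i) By Definition 1 and induction, some $z^0\in Z_0$ satisfies $G(z^0)\ge\sum_l\alpha_lG(z^l)$ on $\Omega_c$. Since $\rho\ge0$ on $\mathcal D$, we have $y_{\Omega_c}(z^0)\ge\bar y_{\Omega_c}$ on $I$. We use $z^0$ on $\Omega_c$.

(ii) Choose $N$ so that $B=\bigcup_{n>N}A_n$ satisfies $2C_1\nu(B)\le\delta/3$, and use $z^1$ on $B$. By (8), $\|y_B(z^1)-\bar y_B\|\le\delta/3$.

(iii) For $n\le N$, the set $E_n$ of all $y_{A_n}(z^l)$ lies in $C_1(1+M)p_n\mathcal H$, by (8) and (A2). Lemma 3 selects one of the $z^l$ on each $A_n$ with total error at most $\varepsilon+\delta/3$. Here $C_0$ is $C_1$ times the constant of that lemma.

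(iv) On the rest of $\Omega$ the measure $\nu$ is atomless. Divide this set into $N'$ parts of equal $\nu$-measure, and apply Lemma 3 with $w_n=C_1\nu(\Omega)/N'$. As $\frac1{N'}\sum_{n\le N'}n^{-\beta}\to0$, the error is at most $\delta/3$ for large $N'$.

By (4), these finitely many pieces form a policy $z\in Z_0$. Adding the four estimates gives the assertion. $\square$

**4. Optimality conditions. The implied utility functions.** We use the utility class and the Lagrangian of [3]. Let $\Phi$ consist of the concave nondecreasing functions

$$\varphi_\lambda(x)=-\int_I(\eta-\langle\rho,x\rangle)_+\,\lambda(d(\eta,\rho)),\qquad\lambda\in\mathcal M_+(I).$$

Put $L(z,\varphi)=J(z)+\mathbb E\varphi(G(z))-\mathbb E\varphi(Y)$. By Fubini's theorem,

$$L(z,\varphi_\lambda)=J(z)+\int_I\Gamma(z)\,d\lambda.\tag{9}$$

Let $J^*$ be the supremum in (1)–(3), and let $L^*=\inf_{\varphi\in\Phi}\sup_{z\in Z_0}L(z,\varphi)$. For a feasible policy $z$ define the *defect*

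$$d(z,\varphi)=\Big[\sup_{z'\in Z_0}L(z',\varphi)-L(z,\varphi)\Big]+\Big[\mathbb E\varphi(G(z))-\mathbb E\varphi(Y)\Big].$$

Both brackets are nonnegative, and

$$d(z,\varphi)=\sup_{z'\in Z_0}L(z',\varphi)-J(z).\tag{10}$$

The conclusion of [3], Theorem 1, is that the defect of an optimal policy vanishes for some $\varphi$.

**Definition 2** ([3])**.** The *uniform dominance condition* holds with margin $\gamma>0$ if $\Gamma(\tilde z)\ge\gamma$ on $I$ for some $\tilde z\in Z_0$.

We recall a standard separation argument.

**Lemma 4.** Let $\mathcal Y\subset\mathbb R\times\mathcal C(I)$ be convex and $R\in\mathbb R$. Suppose that $\mathcal Y$ contains a point with $\min y_1>0$, but no such point with $y_0>R$. Then there is $\lambda\in\mathcal M_+(I)$ such that $y_0+\int y_1\,d\lambda\le R$ on $\mathcal Y$.

**Proof.** Separate $\mathcal Y$ from the open convex set $\{y:y_0>R,\ \min y_1>0\}$ by a nonzero functional $(\lambda_0,\lambda)$ that is larger on the latter. Being bounded below there, the functional is nonnegative, and its infimum there is $\lambda_0R$. Thus $\lambda_0y_0+\int y_1\,d\lambda\le\lambda_0R$ on $\mathcal Y$. The point with $\min y_1>0$ rules out $\lambda_0=0$, so we may divide by $\lambda_0$. $\square$

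**Theorem 1.** Assume (A1) and (A2). Suppose that $J^*$ is finite and that the uniform dominance condition holds with a margin $\gamma>\varepsilon$, where $\varepsilon$ is given by (7). Then the infimum $L^*$ is attained at some $\hat\varphi\in\Phi$, and every optimal solution $\hat z$ of (1)–(3) satisfies

$$d(\hat z,\hat\varphi)=L^*-J^*\le\frac{\gamma+J^*-J(\tilde z)}{\gamma-\varepsilon}\;\varepsilon.\tag{11}$$

The bound on $L^*-J^*$ also holds if no optimal solution exists.

In particular, if $\mathcal F_\tau$ has no atoms outside a convex event, then every optimal solution $\hat z$ maximizes $L(\cdot,\hat\varphi)$ over $Z_0$, and $\mathbb E\hat\varphi(G(\hat z))=\mathbb E\hat\varphi(Y)$.

Conversely, $J(z)\ge J^*-d(z,\varphi)$ for every feasible $z$ and every $\varphi\in\Phi$.

**Proof.** Let $\mathcal Y=\operatorname{conv}y(Z_0)$ and $R=\sup\{y_0:y\in\mathcal Y,\ y_1\ge0\}$. Then $R\ge J^*$.

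Take $y\in\mathcal Y$ with $y_1\ge0$, and $\delta>0$ such that $t=(\varepsilon+\delta)/\gamma<1$. The point $(1-t)y+t\,y(\tilde z)$ belongs to $\mathcal Y$, and its second component is at least $\varepsilon+\delta$. Proposition 1 therefore provides a feasible policy $z$ with

$$J^*\ge J(z)\ge(1-t)y_0+tJ(\tilde z)-\varepsilon-\delta.$$

Hence $(1-t)(y_0-J^*)\le\varepsilon+\delta+t(J^*-J(\tilde z))$. Letting $\delta\downarrow0$ shows that $R-J^*$ is bounded by the right-hand side of (11). In particular, $R$ is finite.

Lemma 4 and (9) give $\hat\varphi\in\Phi$ with $\sup_zL(z,\hat\varphi)\le R$. On the other hand, for every $\lambda\in\mathcal M_+(I)$,

$$\sup_zL(z,\varphi_\lambda)=\sup_{y\in\mathcal Y}\Big(y_0+\int y_1\,d\lambda\Big)\ge R.$$

Thus $L^*=R$, the infimum is attained at $\hat\varphi$, and (11) follows from (10).

If there are no atoms outside $\Omega_c$, then $\varepsilon=0$ and both brackets in the defect vanish. The converse follows from (10) and the inequality $L^*\ge J^*$. $\square$

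The choice $\Omega_c=\Omega$ recovers Theorem 1 of [3]. In general, splitting the sum in (7) at $n=\lfloor1/p_1\rfloor$ and using $\sum_np_n\le1$ gives

$$\varepsilon=O(p_1)\quad(k\le1),\qquad\varepsilon=O\big(p_1\ln(e/p_1)\big)\quad(k=2),\qquad\varepsilon=O(p_1^{\beta})\quad(k\ge3).$$

The constant $C_0$ does not involve the dimensions of the states and controls. Geometric sequences $(1,\vartheta,\dots,\vartheta^T)$ with $0\le\vartheta\le\bar\vartheta<1$ satisfy (A1) with $k=1$ and a bound $\kappa$ depending only on $\bar\vartheta$. For them $C_0$ is also independent of the horizon.

If $\mathcal F_1$ is trivial, as in [3], we can freeze $v_1$ at its optimal value and apply Theorem 1 with $\tau=2$. The next result shows that a single utility function can account for both the first decision and the later ones.

Let $T\ge2$, let $\mathcal F_1$ be trivial, and let $\mathcal F_2$ be atomless. Suppose that the admissible controls are all pairs $(v_1,u)\in V_1\times\mathcal U$, where $V_1$ is convex and $u=(v_2,\dots,v_T)$. We write $G(v_1,u)$ for the rewards. For an optimal solution $(\hat v_1,\hat u)$ we assume the following.

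**(B1)** For each $u\in\mathcal U$, the map $G(\cdot,u)$ is continuous at $\hat v_1$ in $\mathcal L_1$.

**(B2)** There is a componentwise concave map $\bar G:V_1\to\mathcal L_1^{T+1}$ with $\bar G(\hat v_1)=G(\hat v_1,\hat u)$ such that, for each $v\in V_1$,

$$\mathbb E\big\|G(\hat v_1+t(v-\hat v_1),\hat u)-\bar G(\hat v_1+t(v-\hat v_1))\big\|_1=o(t),\qquad t\downarrow0.$$

If $G(\cdot,\hat u)$ is concave, we can take $\bar G=G(\cdot,\hat u)$. If it is Gâteaux differentiable in $\mathcal L_1$, we can take its linearization. In particular, (B1) and (B2) hold in the model of [3] when $V_2,\dots,V_T$ are replaced by arbitrary closed sets, for example sets of integer vectors.

**Theorem 2.** In this setting, assume (B1) and (B2). Suppose that some convex combination of the functions $\Gamma(G(\hat v_1,u))$, $u\in\mathcal U$, and $\Gamma(\bar G(v))$, $v\in V_1$, is strictly positive on $I$. Then there is $\hat\varphi\in\Phi$ such that, with $\mathcal W(X)=\mathbb E\big[\sum_tX_t+\hat\varphi(X)\big]$,

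$$\hat u\in\operatorname*{argmax}_{u\in\mathcal U}\mathcal W(G(\hat v_1,u)),\qquad\hat v_1\in\operatorname*{argmax}_{v\in V_1}\mathcal W(\bar G(v)),\qquad\mathbb E\hat\varphi(G(\hat v_1,\hat u))=\mathbb E\hat\varphi(Y).$$

**Proof.** Let $\mathcal Y$ be the convex hull of all points $y(G(\hat v_1,u))$ and $y(\bar G(v))$. Put $\hat y=y(G(\hat v_1,\hat u))$, so that $\hat y_0=J^*$ and $\hat y_1\ge0$.

Suppose that some $y\in\mathcal Y$ has $y_0>J^*$ and $\min y_1>0$. Since $y(\bar G(\cdot))$ is concave, we may assume that it is a convex combination of the form

$$y=\alpha_0\,y(\bar G(v))+\sum_{l\ge1}\alpha_l\,y(G(\hat v_1,u^l)).$$

For $t\in(0,1)$ define

$$v^t=\hat v_1+\frac{t\alpha_0}{1-t+t\alpha_0}(v-\hat v_1),\qquad y^t=(1-t+t\alpha_0)\,y(G(v^t,\hat u))+t\sum_{l\ge1}\alpha_l\,y(G(v^t,u^l)).$$

By (B2) and concavity, the first term of $y^t$ is at least $(1-t)\hat y+t\alpha_0y(\bar G(v))-o(t)$. By (B1), replacing $v^t$ by $\hat v_1$ in the second term changes it by $o(t)$ in norm. Consequently,

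$$y^t\ge(1-t)\hat y+ty-o(t),$$

and for small $t$ we have $y_0^t>J^*$ and $\min y_1^t>0$.

The point $y^t$ is a mixture of policies with the same first decision $v^t$. Apply Proposition 1 to the problem with $v_1$ fixed at $v^t$, taking $\tau=2$ and $\Omega_c=\varnothing$. Here $\varepsilon=0$, so we obtain a feasible policy of value greater than $J^*$. This is a contradiction.

Lemma 4 now gives $\lambda\in\mathcal M_+(I)$ with $y_0+\int y_1\,d\lambda\le J^*$ on $\mathcal Y$. At $\hat y$ this forces $\int\hat y_1\,d\lambda=0$, so the bound is attained at $\hat y$. All three assertions follow with $\hat\varphi=\varphi_\lambda$. $\square$

**5. Lower bounds for the duality gap.** We show that a single binary control can produce a gap close to (11). In this section $c$ and $C$ denote positive constants depending only on $m=k+1$.

Let $U^+$ and $U^-$ be binomial variables with parameters $(m+2,\frac12)$, conditioned to be even and odd, respectively. The difference $\mu$ of their laws has Fourier transform

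$$\hat\mu(s)=2^{-m-1}(1-e^{-is})^{m+2},\qquad|\hat\mu(s)|=2|\sin(s/2)|^{m+2}.$$

Thus $\mu$ has zero mass and zero mean. The function $\psi(t)=\int(t-x)_+\,\mu(dx)$ is therefore continuous, vanishes outside $(0,m+2)$, and satisfies $\psi''=\mu$.

For an integer $K\ge3$ let

$$\mathcal G_j=K^{-j}\{0,\dots,K^j-1\}^m,\qquad\ell_j=\frac{K^{-j}}{2m+2},\qquad\Theta=\{\vartheta\in\mathbb R^k:1\ge\vartheta_1\ge\dots\ge\vartheta_k\ge0\}.$$

For $k=0$ the set $\Theta$ is a single point of unit measure. Given $q_0,\dots,q_{j_1}\ge0$ and signs $\sigma_{j,x}$, define on $\mathbb R\times\Theta$

$$H(\eta,\vartheta)=\sum_{j=0}^{j_1}q_j\sum_{x\in\mathcal G_j}\sigma_{j,x}\,\ell_j\,\psi\Big(\frac{\eta-\langle(1,\vartheta),x\rangle}{\ell_j}\Big).\tag{12}$$

This function vanishes unless $0<\eta<m+1$.

**Lemma 5.** There is $K$, depending only on $m$, such that for all weights and signs

$$\max|H|^2\ge c\sum_{j=0}^{j_1}q_j^2K^{j(m-3)}.$$

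**Proof.** The constants in this proof do not depend on $K$. Put

$$P_j(\xi)=\sum_{x\in\mathcal G_j}\sigma_{j,x}e^{-i\langle\xi,x\rangle},\qquad R_j(\xi)=\xi_1^{-(m+3)/2}\,\hat\mu(\ell_j\xi_1)\,P_j(\xi).$$

The Fourier transform of $H$ in $\eta$ is $-s^{-2}\sum_jq_j\hat\mu(\ell_js)P_j(s(1,\vartheta))$. Apply Plancherel's identity, retain $s>0$, and substitute $\xi=s(1,\vartheta)$, for which $d\xi=s^{m-1}ds\,d\vartheta$. We obtain

$$2\pi(m+1)\max|H|^2\ge2\pi\iint H^2\,d\eta\,d\vartheta\ge\int_{\xi_1\ge\dots\ge\xi_m>0}\Big|\sum_jq_jR_j\Big|^2d\xi.\tag{13}$$

The cubes $B_i=2\pi K^i\prod_{l=1}^m[m+1-l,\,m+2-l]$, $i\ge0$, are disjoint and lie in the domain of integration. On $B_i$ we have $cK^i\le\xi_1\le CK^i$.

The polynomial $P_j$ has period $2\pi K^j$ in each variable, and its mean square over a period cube is $K^{jm}$. Hence $\int_{B_i}|P_j|^2$ equals $(2\pi)^mK^{(i+j)m}$ for $i\ge j$, and is at most $(2\pi)^mK^{2jm}$ for $i<j$.

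On $B_j$ we have $\ell_j\xi_1/2\in[\pi/4,\pi/2]$, so $|\hat\mu(\ell_j\xi_1)|\ge c$. On $B_i$ with $i<j$ we have $|\hat\mu(\ell_j\xi_1)|\le CK^{-(m+2)(j-i)}$. Everywhere $|\hat\mu|\le2$. These bounds give

$$\int_{B_j}|R_j|^2\ge cK^{j(m-3)},\qquad\int_{B_i}|R_j|^2\le CK^{j(m-3)}\cdot\begin{cases}K^{-3(i-j)},&i>j,\\K^{-(m+1)(j-i)},&i<j.\end{cases}$$

Put $\alpha_j=q_jK^{j(m-3)/2}$. The triangle inequality yields, for $0\le i\le j_1$,

$$c\,\alpha_i\le\Big\|\sum_jq_jR_j\Big\|_{\mathcal L_2(B_i)}+C\sum_{j\ne i}K^{-|i-j|}\alpha_j.$$

Take Euclidean norms with respect to $i$. By Young's inequality, the last term contributes at most $2C|\alpha|/(K-1)$, which is less than $c|\alpha|/2$ for large $K$. The assertion now follows from (13). $\square$

**Theorem 3.** For every $k\ge0$ there are $T,\mathcal D,a,b,M$ and $c>0$, depending only on $k$, with the following property. For every sequence $p_1\ge p_2\ge\dots\ge0$ with $0<\sum_np_n\le1$, there is a problem (1)–(3), with $\tau=1$ and $\Omega_c=\varnothing$, in which the atoms of $\mathcal F_1$ have probabilities $p_n$. It satisfies (A1) with $\kappa=1$, (A2), and the uniform dominance condition with $\gamma=1/3$ and $J^*-J(\tilde z)\le2k+5$. For every feasible $z$ and every $\varphi\in\Phi$,

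$$d(z,\varphi)\ge L^*-J^*\ge c\Big(\sum_np_n^2\,n^{-3/(k+1)}\Big)^{1/2}.\tag{14}$$

The dynamics and rewards are affine, and the only nonconvexity is one binary control.

**Proof.** Fix $K$ as in Lemma 5. Put $N_{-1}=0$, $N_j=\sum_{i=0}^jK^{im}$ and $q_j=p_{N_j}$. There are $K^{(j+1)m}$ indices with $N_j\le n<N_{j+1}$, and each satisfies $p_n\le q_j$ and $n\ge K^{jm}$. Therefore

$$\sum_np_n^2n^{-3/m}\le K^m\sum_{j\ge0}q_j^2K^{j(m-3)}.\tag{15}$$

The last series converges because $q_j\le K^{-jm}$. Choose $j_1$ such that $q_{j_1}>0$ and the terms with $j\le j_1$ make up at least half of its sum.

Let $\mathcal F_1$ have atoms $A_n$ with the prescribed probabilities and be atomless on the rest of $\Omega$. For $j\le j_1$, label the atoms with $N_{j-1}<n\le N_j$ by the points $x_n\in\mathcal G_j$.

At time 2 we observe a variable $\zeta\in\{-1,0,1\}$. For a labelled atom of level $j$ it satisfies

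$$P(A_n\cap\{\zeta=1\})=P(A_n\cap\{\zeta=-1\})=q_j/3,$$

which is possible because $q_j\le p_n$. Outside the labelled atoms $\zeta=0$. Thus $P(\zeta=0)\ge1/3$. At time 2 we also observe $U^+$, $U^-$ and a fair sign $\sigma^0$. These are mutually independent, and independent of $\mathcal F_1$ and $\zeta$.

Let $\mathbf e$ be the first unit vector of $\mathbb R^m$. For a random sign $\sigma$ define

$$W(\sigma)=\begin{cases}-\mathbf e&\text{on }\{\zeta=0\},\\x_n+\big(\ell_jU^{\sigma\zeta}+(m+1)\mathbb 1_{\{\zeta=-1\}}\big)\mathbf e&\text{on }A_n\cap\{\zeta\ne0\},\end{cases}$$

where $j$ is the level of $A_n$. This is affine in $\sigma$, since $U^{\sigma\zeta}=\frac12(U^++U^-)+\frac12\sigma\zeta(U^+-U^-)$.

Take $T=m+1$. The only decision is the $\mathcal F_1$-measurable pair $v_1=(\sigma,u)\in\{-1,1\}\times[0,2m+3]$, which is stored in the state. Set

$$G(\sigma,u)=\big(0,\ W(\sigma)+u\mathbf e,\ -2u\big),\qquad Y=\big(0,\ W(\sigma^0),\ 0\big),$$

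$$\mathcal D=\{(1,1,\vartheta,0):\vartheta\in\Theta\},\qquad[a,b]=[0,2m+2].$$

The rewards are adapted and bounded by a constant depending only on $m$, so (A1) and (A2) hold.

For $u\equiv2m+3$ we have $\langle\rho,G\rangle\ge b$, whereas $F_2(\langle\rho,Y\rangle;\eta)\ge P(\zeta=0)\ge1/3$ for $\eta\ge0$. This gives uniform dominance with margin $1/3$. Since $\mathbb EU^+=\mathbb EU^-$,

$$J(\sigma,u)=J_0-\mathbb Eu,\qquad J_0=\sum_t\mathbb EY_t.$$

In particular, $J^*-J(\tilde z)\le2m+3=2k+5$.

The law of $U^\pm$ differs from the average of the two laws by $\pm\mu/2$. Let $H$ be given by (12), with the signs that $\sigma$ takes on the labelled atoms. Summing over these atoms and over $\zeta=\pm1$ gives

$$[\Gamma(\sigma,0)](\eta,\rho)=\tfrac16\big[H(\eta-m-1,\vartheta)-H(\eta,\vartheta)\big].\tag{16}$$

The first term vanishes outside $m+1<\eta<2m+2$, and the second outside $0<\eta<m+1$. Hence $\min_I\Gamma(\sigma,0)=-\frac16\max|H|$. As $\Gamma(\sigma,u)\le\Gamma(\sigma,0)+\mathbb Eu$, every feasible policy has $\mathbb Eu\ge\frac16\max|H|$. Lemma 5 and (15) give

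$$J^*\le J_0-c\Big(\sum_np_n^2n^{-3/m}\Big)^{1/2}.$$

Finally, consider the two policies with $\sigma\equiv1$ or $\sigma\equiv-1$, and $u\equiv0$. Both have value $J_0$, and by (16) their functions $\Gamma$ add up to zero. By (9), the average of their Lagrangians is $J_0$ for every $\varphi\in\Phi$. Thus $L^*\ge J_0$, and (14) follows from (10). $\square$

Inserting an initial period with no decision and no reward turns this example into one with trivial $\mathcal F_1$ and $\tau=2$.

Every nonempty collection of atoms thus produces a positive gap in some problem. For $k\le1$ and small $p_1$, both (11) and (14) are of order $p_1$, whatever the other probabilities are. The choice $p_1=\dots=p_N=1/N$ gives the table in Section 1. For arbitrary $k$ and arbitrary probabilities of $N$ atoms, the Cauchy–Schwarz inequality shows that the sum in (7) exceeds the square root in (14) by a factor of at most $\sqrt{1+\ln N}$. We have not determined the exact power of the logarithm for $k=2$.
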